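# Time–Data Tradeoffs by Expanding a Square

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the convergence theorem behind the time–data tradeoff of Bruer, Tropp, Cevher, and Becker. One inequality for the Lagrangian, obtained by expanding a square, leads to both the primal error bound and the convergence of the dual iterates. The argument never differentiates the dual function, and it invokes no convergence theorem for gradient methods. The error bounds for sparse vectors and low-rank matrices follow in a few lines.

## 1 Introduction

A fast gradient method appears to call for an analysis of the gradient. When the method runs on a dual problem, the custom is to prove that the dual function is smooth, apply the theory of smooth optimization, and translate the outcome back to the primal variables. Bruer, Tropp, Cevher, and Becker [1] take this route to their main convergence result [1, Prop. 3.1], which supports their proposal to spend surplus samples on heavier smoothing.

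Here we show that the detour can be avoided. The proof rests on the following observation:

> *The quadratic term that smooths the problem also pays for the dual step. We can check this directly in the Lagrangian, which is affine in the dual variable. The analysis of acceleration then amounts to averaging two copies of one inequality.*

We recover every assertion of the original proposition, with a slightly better bound. Complete proofs appear in Appendix A.

### 1.1 The smoothed linear inverse problem

Fix a proper convex regularizer $f\colon\mathbb R^d\to\mathbb R\cup\{+\infty\}$, a signal $x^\natural\in\operatorname{dom}f$, and a nonzero matrix $A\in\mathbb R^{m\times d}$. Put $b:=Ax^\natural$. For a smoothing parameter $\mu>0$, consider

$$
\text{minimize}\quad f_\mu(x):=f(x)+\frac\mu2\|x\|^2\quad\text{subject to}\quad Ax=b. \tag{1}
$$

*Exact recovery* means that $x^\natural$ is the only solution of (1). Equivalently, the descent cone of $f_\mu$ at $x^\natural$ meets $\operatorname{null}(A)$ only at the origin. Under this condition, [1, Prop. 3.1] makes two claims about the Auslender–Teboulle method (Algorithm 3.1 below). The dual iterates converge to an optimal point $z_\mu^\star$, and the primal iterates obey

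$$
\|x^\natural-x_k\|\le\frac{2\|A\|\,\|z_\mu^\star\|}{\mu k}.
$$

The proof in [1] imports a rate for the dual objective from Auslender and Teboulle [2] and converts it to a primal bound, following Beck and Teboulle [3]. It leaves two points unaddressed. It controls the primal point attached to the dual iterate $z_k$, whereas the algorithm computes $x_k$ from the extrapolated point $y_k$. It also contains no argument that the dual iterates converge.

Other work supplies both pieces. Kim and Fessler [4, Sec. 5] bound the objective at the extrapolated points by performance estimation. Diakonikolas and Wang [5, Lem. 2.2] use a potential function instead, and their argument is the closest to ours. Convergence of the iterates of this method, which goes back to Nesterov [6], was settled only in 2025, by Jang and Ryu [7] and by Boţ, Fadili, and Nguyen [8]. All four papers start from a function with a Lipschitz gradient.

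Our contribution is to derive the whole proposition inside the Lagrangian, and we reuse several known ideas to do so. Our energy is the one in [5] without its sum of squared gradients. The comparison point in the averaging step comes from Tseng [9]; Huang, Ma, and Goldfarb [10, Thm. 3.4] use it on the dual of (1). The passage from dual gap to primal error is from [3]. The device of subtracting the energies of two cluster points is due to [7, 8], and we use the averaged form in [8]. We prove each of these steps.

## 2 The geometry of a dual step

This section states the two inequalities that the proof uses.

### 2.1 The Lagrangian and quadratic growth

Write $r(x):=b-Ax$ for the residual, and define

$$
\mathcal L(x,y):=f_\mu(x)+\langle y,r(x)\rangle,\qquad
x_y:=\arg\min_x\mathcal L(x,y),\qquad
g(y):=\mathcal L(x_y,y).
$$

As in [1], we take the minimum to be attained, so that the algorithm is defined. This is automatic when $f$ is closed. An *optimal dual point* is a maximizer of $g$.

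**Fact 2.1** (Quadratic growth). *For all $x\in\mathbb R^d$ and $y\in\mathbb R^m$,*

$$
\mathcal L(x,y)\ge g(y)+\frac\mu2\|x-x_y\|^2 .
$$

Set $p:=f_\mu(x^\natural)$. Since $r(x^\natural)=0$, the choice $x=x^\natural$ gives

$$
\frac\mu2\|x^\natural-x_y\|^2\le p-g(y)\qquad\text{for every }y. \tag{2}
$$

### 2.2 A cancellation

Define the step size and the dual step by

$$
\eta:=\mu/\|A\|^2,\qquad y^+:=y+\eta\,r(x_y).
$$

Moving from $y$ to $y^+$ adds $\eta\langle r(x_y),r(x)\rangle$ to the Lagrangian. This quantity cancels the cross term of a square that Fact 2.1 provides.

**Lemma 2.2** (Step inequality). *For all $x\in\mathbb R^d$ and $y\in\mathbb R^m$,*

$$
\mathcal L(x,y^+)\ge g(y)+\frac\eta2\|r(x_y)\|^2+\frac\eta2\|r(x)\|^2 .
$$

At points of the form $x=x_w$, this is the cocoercivity inequality for $-g$, as written in [5, Eq. (2.11)]. Stating it for the Lagrangian lets us prove it in one display, with no information about the regularity of $g$.

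## 3 A time–data tradeoff via the Lagrangian

This section presents the algorithm and the main result, and then compares the proof with the existing route.

### 3.1 The dual iteration

In our notation, the method of [1] reads as follows. The unsubscripted $\theta$ in the original listing stands for $\theta_k$.

**Algorithm 3.1** (Auslender–Teboulle). Start from $z_0=\bar z_0=0$ and $\theta_0=1$. For $k=0,1,2,\dots$, set

$$
\begin{aligned}
y_k&=(1-\theta_k)z_k+\theta_k\bar z_k,\\
x_k&=x_{y_k},\\
\bar z_{k+1}&=\bar z_k+(\eta/\theta_k)\,r(x_k),\\
z_{k+1}&=(1-\theta_k)z_k+\theta_k\bar z_{k+1},\\
\theta_{k+1}&=2\big/\big(1+(1+4/\theta_k^2)^{1/2}\big).
\end{aligned}
$$

The setting of [1, Sec. 3.1] includes Slater's condition: some feasible point lies in the relative interior of $\operatorname{dom}f$. Because (1) has a finite optimal value, this condition guarantees an optimal dual point [11, Sec. 5.2.3]. We assume only that such a point exists, which the conclusion requires in any case.

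**Proposition 3.1** (Primal and dual convergence). *Suppose that exact recovery holds for* (1) *and that an optimal dual point exists. Then $\{z_k\}$ and $\{y_k\}$ converge to a common optimal dual point $z_\mu^\star$, whose primal point is $x_{z_\mu^\star}=x^\natural$. For every optimal dual point $z$ and every $k\ge0$,*

$$
\|x^\natural-x_k\|\le\frac{2\|A\|\,\|z\|}{\mu\,(k+2)}. \tag{3}
$$

*The same bound holds with $x_{z_{k+1}}$ in place of $x_k$.*

Taking $z=z_\mu^\star$ gives [1, Prop. 3.1]. This is so whether the $k$th primal iterate means $x_{y_k}$, as in the algorithm, or $x_{z_k}$, as in the original proof.

### 3.2 The savings

The shortest complete proof that we can assemble from earlier work has five ingredients. The table records what happens to each.

| Ingredient of the existing route | In this paper |
|---|---|
| The dual function is differentiable with a Lipschitz gradient [12] | Not needed |
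| A Lipschitz gradient gives the descent lemma, and then cocoercivity [13, Thm. 2.1.5] | Replaced by one expanded square |
| A potential or performance estimation argument bounds the objective at $y_k$ [4, 5] | One average of two copies of Lemma 2.2 |
| Strong duality and quadratic growth give the primal bound [3] | Fact 2.1 and Lemma 2.2 again |
| A second energy, evaluated at $z_k$, gives convergence of the iterates [7, 8] | The same closing argument, run on the energy already in hand |

As a result, Appendices A.1 and A.2 use only the definition of convexity, inner-product algebra, and elementary facts about limits.

## 4 Example: Sparse vectors

Take $f=\|\cdot\|_{\ell_1}$. Slater's condition holds because $f$ is finite everywhere. Let $\kappa(A):=\|A\|/\sigma_{\min}(A)$, where $\sigma_{\min}(A):=\min_{\|z\|=1}\|A^Tz\|$.

**Proposition 4.1** (Error bound for sparse vectors). *Suppose that $x^\natural$ has $\rho d$ nonzero entries and that exact recovery holds for* (1). *Then, for all $k\ge0$,*

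$$
\|x^\natural-x_k\|\le\frac{2d^{1/2}\kappa(A)\big[\rho\,(1+\mu\|x^\natural\|_{\ell_\infty})^2+(1-\rho)\big]^{1/2}}{\mu\,(k+2)} .
$$

Choosing $\mu$ to be the maximal smoothing parameter $\mu(m)$ of [1] gives [1, Prop. 4.2]. For fixed $A$, the right-hand side decreases in $\mu$, so the guarantee improves with smoothing for as long as exact recovery persists.

The statistical dimension estimates [1, Props. 4.1 and 5.1] address the separate question of which $\mu$ a given sample size permits. The error bounds do not depend on them, and we do not revisit them.

## 5 Example: Low-rank matrices

Now let the signal be $X^\natural\in\mathbb R^{d_1\times d_2}$ with $d_1\le d_2$, identified with a vector of length $d_1d_2$. Take $f$ to be the Schatten 1-norm, and write $\|X\|$ for the spectral norm.

**Proposition 5.1** (Error bound for low-rank matrices). *Suppose that $X^\natural$ has rank $\rho d_1$ and that exact recovery holds for* (1). *Then, for all $k\ge0$,*

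$$
\|X^\natural-X_k\|_{\mathrm F}\le\frac{2d_1^{1/2}\kappa(A)\big[\rho\,(1+\mu\|X^\natural\|)^2+(1-\rho)\big]^{1/2}}{\mu\,(k+2)} .
$$

The choice $\mu=\mu(m)$ gives [1, Prop. C.4].

## A Proofs

### A.1 Proofs of Fact 2.1 and Lemma 2.2

*Proof of Fact 2.1.* The function $\mathcal L(\cdot,y)$ is a convex function plus $\frac\mu2\|\cdot\|^2$. For $0<s<1$, therefore,

$$
g(y)\le\mathcal L\big((1-s)x_y+sx,\,y\big)\le(1-s)g(y)+s\,\mathcal L(x,y)-\frac\mu2s(1-s)\|x-x_y\|^2 .
$$

Subtract $(1-s)g(y)$, divide by $s$, and let $s\downarrow0$. □

*Proof of Lemma 2.2.* We have $\mu\|x-x_y\|^2\ge\eta\|r(x)-r(x_y)\|^2$ by the definition of $\eta$. Fact 2.1 then gives

$$
\begin{aligned}
\mathcal L(x,y^+)&=\mathcal L(x,y)+\eta\langle r(x_y),r(x)\rangle\\
&\ge g(y)+\frac\eta2\|r(x)-r(x_y)\|^2+\eta\langle r(x_y),r(x)\rangle .
\end{aligned}
$$

Expand the square. □

### A.2 Proof of Proposition 3.1

Minimizing over $x$ in Lemma 2.2 shows that

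$$
g(y^+)\ge g(y)+\frac\eta2\|r(x_y)\|^2. \tag{4}
$$

Let $z$ be any optimal dual point. Then (4) forces $r(x_z)=0$. Thus $x_z$ is feasible, and $f_\mu(x_z)=g(z)\le p$ by (2). In view of exact recovery,

$$
z^+=z,\qquad x_z=x^\natural,\qquad g(z)=p. \tag{5}
$$

Write $r_k:=r(x_k)$ and $\Delta_k:=p-g(y_k)\ge0$. The updates give $z_{k+1}-y_k=\theta_k(\bar z_{k+1}-\bar z_k)=\eta r_k$, so $z_{k+1}=y_k^+$. With $t_k:=1/\theta_k$ and $t_{-1}:=0$, the recursion for $\theta_k$ says that $t_k^2-t_k=t_{k-1}^2$. It also gives $t_k\ge t_{k-1}+\frac12$, and so $t_k\ge(k+2)/2$ because $t_0=1$.

**The energy decreases.** Apply Lemma 2.2 at $x=x_k$, once with $y=y_{k-1}$ and once with $y=z$:

$$
\mathcal L(x_k,z_k)\ge p-\Delta_{k-1}+\frac\eta2\|r_k\|^2,
\qquad
\mathcal L(x_k,z)\ge p+\frac\eta2\|r_k\|^2 .
$$

Average these inequalities with weights $1-\theta_k$ and $\theta_k$. (When $k=0$, the first has weight zero and is omitted.) Since $\mathcal L(x_k,\cdot)$ is affine, the left-hand side becomes

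$$
\mathcal L\big(x_k,\;y_k+\theta_k(z-\bar z_k)\big)=p-\Delta_k+\theta_k\langle z-\bar z_k,r_k\rangle .
$$

Rearrange, and use $\bar z_{k+1}=\bar z_k+(\eta/\theta_k)r_k$ to obtain

$$
\begin{aligned}
\Delta_k-(1-\theta_k)\Delta_{k-1}
&\le\theta_k\langle z-\bar z_k,r_k\rangle-\frac\eta2\|r_k\|^2\\
&=\frac{\theta_k^2}{2\eta}\Big(\|\bar z_k-z\|^2-\|\bar z_{k+1}-z\|^2\Big).
\end{aligned}
$$

After multiplication by $2\eta t_k^2$, this says that the nonnegative quantity

$$
E_k(z):=2\eta\,t_k^2\Delta_k+\|\bar z_{k+1}-z\|^2
$$

is nonincreasing in $k$, starting from $E_{-1}(z):=\|z\|^2$.

**The primal bound.** By (2),

$$
\frac\mu2\|x^\natural-x_k\|^2\le\Delta_k\le\frac{\|z\|^2}{2\eta\,t_k^2}\le\frac{2\|A\|^2\|z\|^2}{\mu\,(k+2)^2},
$$

which is (3). By (4), we also have $p-g(z_{k+1})\le\Delta_k$, so the same chain applies to $x_{z_{k+1}}$.

**The dual limit.** The update for $z_{k+1}$ reads $t_k^2z_{k+1}=t_{k-1}^2z_k+t_k\bar z_{k+1}$. Telescoping gives

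$$
z_{k+1}=\frac{\sum_{j=0}^kt_j\,\bar z_{j+1}}{\sum_{j=0}^kt_j}. \tag{6}
$$

The energy bounds $\{\bar z_k\}$, so $\{z_k\}$ is bounded too. The function $g$ is an infimum of affine functions, hence upper semicontinuous. Since $g(z_k)\to p$, every cluster point of $\{z_k\}$ is an optimal dual point.

Let $u$ and $v$ be cluster points. Both $E_k(u)$ and $E_k(v)$ converge, and

$$
E_k(v)-E_k(u)=2\langle\bar z_{k+1},u-v\rangle+\|v\|^2-\|u\|^2 .
$$

Thus $\langle\bar z_k,u-v\rangle$ converges. The weights in (6) are positive with divergent sum, so $\langle z_k,u-v\rangle$ converges as well. Its limit equals both $\langle u,u-v\rangle$ and $\langle v,u-v\rangle$, whence $u=v$.

Therefore $z_k$ converges to an optimal dual point $z_\mu^\star$, and $x_{z_\mu^\star}=x^\natural$ by (5). Finally, $y_k-z_k=\theta_k(\bar z_k-z_k)\to0$. □

### A.3 Proofs of Propositions 4.1 and 5.1

We may assume that $\kappa(A)<\infty$. Let $z$ be an optimal dual point. Since $\|A\|\,\|z\|\le\kappa(A)\|A^Tz\|$, the bound (3) reduces both results to an estimate for $\|A^Tz\|$. By (5), the signal minimizes $\mathcal L(\cdot,z)$, so

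$$
A^Tz=\mu x^\natural+w\qquad\text{for some }w\in\partial f(x^\natural).
$$

A subgradient of a norm has dual norm at most one.

In the sparse case, this gives $|(A^Tz)_i|\le1+\mu|x_i^\natural|$ for each $i$. Sum the squares to get

$$
\|A^Tz\|^2\le d\,\big[\rho\,(1+\mu\|x^\natural\|_{\ell_\infty})^2+(1-\rho)\big].
$$

In the low-rank case, $A^Tz$ is the matrix $\mu X^\natural+W$ with $\|W\|\le1$. Weyl's inequality $\sigma_i(M+W)\le\sigma_i(M)+\|W\|$ bounds its $i$th singular value by $1+\mu\sigma_i(X^\natural)$. Sum the squares to get

$$
\|A^Tz\|^2\le d_1\big[\rho\,(1+\mu\|X^\natural\|)^2+(1-\rho)\big].\qquad\square
$$
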